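# Minimal Cost-to-Time Ratio Tours with Refueling, in Time Nearly Linear in the Largest Transit Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $G$ be a directed graph with $n$ nodes and $m\ge n$ arcs, each having a cost of either sign and an integer transit time between $1$ and $\tau$. Two problems arising from a 1972 memorandum of Lawler are studied. The Exact-Time Walk Problem: Find a cheapest walk between two nodes whose total time is a prescribed number $t\le T$. The Refueling Problem: Find a closed walk of least cost-to-time ratio which calls at a refueling port at least once every $T$ time units.

Lawler's method is logarithmic in $T$ and quadratic in $\tau$. We give a randomized method which is linear in $\tau$, apart from logarithmic factors. It solves the first problem for all pairs of nodes, and the second for integer costs, in $\tilde O(mn^2\tau)$ steps. The exponent of $\tau$ is optimal under the Strong Exponential Time Hypothesis.

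For transit times written in binary the Refueling Problem is NP-hard. We show that the optimal ratio can nevertheless be matched, in time polynomial in the input length and $1/\varepsilon$, if $T$ may be exceeded by the additive amount $\varepsilon\tau$.

## 1. Introduction

Let $G=(N,A)$ have $n$ nodes and $m\ge n$ directed arcs, loops and parallel arcs being allowed. Arc $e$ carries a real cost $c_e$ and an integer time $t_e$, with $1\le t_e\le\tau$. A *walk* may repeat nodes and arcs, while *paths* and *cycles* are simple. Negative cycles are permitted. An integer $T\ge2$ is given in binary.

Our subject is the following pair of problems.

**Exact-Time Walk Problem:** Given nodes $i,j$ and an integer $0\le t\le T$, compute

$$f_{ij}(t)=\text{the least cost of a walk from } i \text{ to } j \text{ of time exactly } t,$$

with the value $+\infty$ if there is no such walk.

**Refueling Problem:** Certain nodes are refueling ports. A *leg* is a nonempty walk from a port to a port, of time at most $T$. A *tour* is a closed walk composed of legs. Find a tour whose cost divided by its time is least.

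Lawler [8] showed that the ratio problem without refueling is solvable in polynomial time. He then introduced the refueling constraint and gave two methods for it, one linear in $T$ and one quadratic in $\tau$. This leaves the question of how expensive the constraint really is. We prove three results.

First, $G$ can be preprocessed in $\tilde O(mn^2\tau)$ steps into $\tilde O(n^2\tau)$ numbers, from which any $f_{ij}(t)$ with $t\le T$ is obtained in $\tilde O(n\tau)$ steps (Theorem 5.1). Hence the Refueling Problem with integer costs is solvable in $\tilde O(mn^2\tau)$ steps (Theorem 6.1). Both algorithms are randomized and are correct with high probability.

Second, the factor $\tau$ cannot be replaced by $\tau^{1-\varepsilon}$ unless the Strong Exponential Time Hypothesis fails (Theorem 7.1). This follows easily from a known bound for subset sum.

Third, for integer costs the dependence on $\tau$ becomes polylogarithmic if a leg may overrun by a fixed fraction of the longest single transit time (Theorem 8.1). The overrun does not grow with $T$.

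The main new tool is the sieve of Section 4. A long optimal walk spends much of its time repeating one cycle. The number of repetitions can be adjusted so that partial walks of very different durations are compared at one of a few common times. The sieve makes these comparisons for all candidate cycles at once.

**Remark:**

(1.1) A step is an arithmetic operation or comparison on costs or on integers of $O(\log(n\tau T))$ bits. The symbol $\tilde O$ suppresses a fixed power of $\log(n\tau T)$, and in Section 6 also of the logarithm of the largest absolute cost. "With high probability" means with error probability at most $(nT)^{-\alpha}$, for any preassigned constant $\alpha$.

## 2. Earlier Recurrences

We restate the two methods of [8, Section 9] for exact times. Put $f_{ii}(0)=0$, and let all other values with $t\le0$ be $+\infty$. For $t\ge1$,

$$f_{ij}(t)=\min_{e=(k,j)}\{f_{ik}(t-t_e)+c_e\}.\tag{2.1}$$

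This takes $O(mT)$ steps for each origin $i$. Alternatively, a walk can be cut near its middle:

$$f_{ij}(t)=\min_k\ \min_{0\le\delta<\tau}\{f_{ik}(\lfloor t/2\rfloor-\delta)+f_{kj}(\lceil t/2\rceil+\delta)\}.\tag{2.2}$$

Each level of this recursion involves $O(\tau)$ values of $t$. Evaluating it for all pairs takes $O(n^3\tau^2\log T)$ steps.

Up to logarithmic factors, our all-pairs bound improves on (2.1) when $T>n\tau$, and on (2.2) when $\tau>m/n$. In sparse graphs the gain over (2.2) is a factor $\tau$. We know of no earlier bound for general graphs that is nearly linear in $\tau$ and polynomial in $m$ and $\log T$.

**Remarks:**

(2.3) The case $n=1$ is the unbounded knapsack problem. Axiotis and Tzamos [2] solve it in $\tilde O(\tau^2)$ steps by halving as in (2.2). Chan and He [5] obtain $\tilde O(m\tau)$, which is the closest precedent for our result. They use a frequently repeated item to move between short windows of capacities, and we borrow that idea. Deng, Mao and Zhong [6] extend solutions by items already present in them, and use random orders to break ties.

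(2.4) Two obstacles prevent a direct transfer of these methods to graphs. The "items" are now cycles, which may have about $n\tau$ distinct times even when $m$ is small, so that treating them one by one is again quadratic in $\tau$. Moreover, deleting a cycle from an optimal walk need not leave an optimal walk. A cheaper walk of the reduced duration may miss the cycle altogether.

(2.5) For large $t$, optimal walks have a periodic description; see [10] and its references. But the period before this description applies can have length of order $\tau^2$, as two loops of times $\tau$ and $\tau-1$ show.

(2.6) Recurrence (2.2) consists of min-plus convolutions. For polynomially bounded integers these can now be computed in subquadratic time; see [13] for the consequences for knapsack. No nearly linear convolution algorithm is known, and we use no fast convolution.

## 3. Structure of Optimal Walks

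Call a walk *optimal* if it is cheapest for its endpoints and its time. Every consecutive portion of an optimal walk is optimal. Let $K=\lceil\log_2(T+1)\rceil$.

**Lemma 3.1**

If $t\le T$ and $f_{ij}(t)$ is finite, it is attained by a walk

$$P_0\,C_1^{a_1}P_1\cdots C_q^{a_q}P_q,\qquad q\le K,\tag{3.1}$$

where each $P_k$ is a path, possibly without arcs, and each $C_k$ is a cycle traversed $a_k\ge1$ times.

*Proof.* Consider all expressions (3.1) of optimal walks in which $q$ is unrestricted and the $P_k$ are arbitrary walks. Choose one with the fewest arcs in the $P_k$, and subject to this with least $q$.

If some $P_k$ repeats a node, a consecutive portion of it is a cycle. Making that portion a new $C$ with exponent $1$ contradicts the choice. So the $P_k$ are paths.

Suppose $q>K$. Each subset of $\{C_1,\dots,C_q\}$ has total time between $0$ and $t$, and $2^q>t+1$. Hence two distinct subsets have equal time. Removing their common members leaves disjoint nonempty subsets $X,Y$ of equal time, named so that $X$ costs at least as much as $Y$. Let $d$ be the least exponent in $X$. Subtract $d$ from the exponents in $X$ and add $d$ to those in $Y$. The time is unchanged, the cost does not rise, the arcs of the $P_k$ are the same, and a cycle disappears. This is again a contradiction. ∎

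Fix one expression (3.1) for each triple $(i,j,t)$ with $t\le T$ and $f_{ij}(t)$ finite. Call the paths and cycles occurring in these expressions *parts*.

Let $\beta\ge1$ be an integer, to be chosen of order $\log(nT)$. Give the nodes ranks $\rho(v)=1,\dots,n$ by a uniformly random permutation, and put

$$L_v=\min\{n,\lfloor\beta n/\rho(v)\rfloor\},\qquad w_v=\tau L_v .$$

Then

$$\sum_v L_v\le\beta n(1+\ln n),\qquad \sum_v w_v=\tilde O(n\tau).\tag{3.2}$$

Say that $v$ *covers* a part if $v$ lies on it and the part has at most $L_v$ nodes. Such a part has time at most $w_v$.

A part with $k$ nodes is covered as soon as one of them has rank at most $\lfloor\beta n/k\rfloor$. This fails with probability at most $(1-k/n)^{\lfloor\beta n/k\rfloor}\le e^{-\beta/2}$. **Until the error probability is counted in Section 5, we assume that every part is covered.**

We now pack these walks into a small acyclic network $H$. Add to each node of $G$ an idle loop of zero time and cost. Let $G[L,b]$ have nodes $(u,h)$ for $u\in N$ and $0\le h\le L$. For each arc $(u,u')$, idle or not, and each $1\le h\le L$, it has an arc from $(u,h-1)$ to $(u',h)$, with the time and cost multiplied by $2^b$.

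There are two kinds of stages. Each has one entrance and one exit for every $u\in N$.

- A *path stage* is a copy of $G[3n,0]$, with entrances $(u,0)$ and exits $(u,3n)$.
- A *cycle stage of order $b$* contains a separate copy of $G[L_u,b]$ for each $u$. The entrance and exit for $u$ are the nodes $(u,0)$ and $(u,L_u)$ of that copy.

The network $H$ consists of a path stage followed by $K$ groups. Each group consists of cycle stages of orders $0,\dots,K-1$ and then a path stage. The exits of each stage are identified with the entrances of the next. By (3.2), $H$ has $\tilde O(mn)$ nodes and arcs.

A *route from $i$ to $j$* is a path in $H$ from the first entrance for $i$ to the last exit for $j$.

**Lemma 3.2**

Every route from $i$ to $j$ has the time and cost of some walk from $i$ to $j$. Conversely, if $t\le T$ and $f_{ij}(t)$ is finite, some route from $i$ to $j$ has time $t$ and cost $f_{ij}(t)$.

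*Proof.* Crossing a path stage amounts to following a walk. Crossing a cycle stage of order $b$ amounts to repeating a closed walk $2^b$ times. This proves the first assertion.

For the second, take the fixed expression (3.1). Split $C_k=X_kY_k$ at a node $u$ that covers it, so that

$$C_k^{a_k}=X_k(Y_kX_k)^{a_k-1}Y_k .$$

The cycle $Y_kX_k$ starts at $u$ and has at most $L_u$ arcs, and $a_k-1<2^K$. In group $k$, traverse this cycle in the stages given by the binary digits of $a_k-1$. The connecting walks $Y_kP_kX_{k+1}$, and those at the two ends, have at most $3n$ arcs and fit into the path stages. Use idle loops everywhere else. ∎

**Remark:**

(3.3) Expressions like (3.1) are known as linear path schemes [3]. The exchange that bounds $q$ is due to Eisenbrand and Shmonin [7]. Sampling nodes to meet long paths goes back to Ullman and Yannakakis [11].

## 4. The Sieve

A dynamic program on $H$ would need up to $T+1$ labels at each node. We show how to discard nearly all of them.

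Fix a node $v$ and write $w=w_v$. Put

$$g(\ell)=f_{vv}(\ell),\qquad I=\{\ell\in\mathbb Z:\ w/2<\ell\le w,\ g(\ell)<\infty\}.$$

The sieve has integer parameters $U\ge1$, $\Delta\ge w$ and $Q\ge0$. It uses a uniformly random ordering of $I$.

A *label* at a node $x$ of $H$ is a triple $(p,c,\ell)$. Here $\ell\in I$, and $p\le U$ and $c$ are the time and cost of some path in $H$ from the first entrance for $v$ to $x$. The label stands for that path, preceded by an undetermined number of optimal closed walks at $v$ of time $\ell$.

The *test time* of the label is

$$\sigma=\text{the least integer with }\ \sigma\equiv p\pmod \ell\ \text{ and }\ \sigma\ge Q+\Delta\lceil p/\Delta\rceil.\tag{4.1}$$

Its *test cost* is $c+\frac{\sigma-p}{\ell}\,g(\ell)$. Since $\ell\le w\le\Delta$, we have

$$Q\le\sigma-p<Q+2\Delta .\tag{4.2}$$

There are at most $(\lceil U/\Delta\rceil+1)\,w$ possible test times.

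Process the nodes of $H$ in topological order. The *candidates* at the first entrance for $v$ are the labels $(0,0,\ell)$, $\ell\in I$. The candidates at any other node are obtained by extending the retained labels along its incoming arcs. An extension adds the time and cost of the arc and leaves $\ell$ unchanged. It is dropped if its time exceeds $U$.

At each node, *retain one candidate for each test time that occurs*. Choose it by these rules, in order:

1. least test cost;
2. $\ell$ earliest in the random ordering;
3. least $p$.

With an array indexed by test times, one run takes $\tilde O(mn)\cdot(\lceil U/\Delta\rceil+1)\,w$ steps.

A label $(p,c,\ell)$ at the last exit for $j$ is said to *yield* the value $c+a\,g(\ell)$ at time $p+a\ell$, for each integer $a\ge0$. By Lemma 3.2, this value is the cost of a walk from $v$ to $j$ with that time.

Now fix $j$ and $s\le\min(U,T)$ with $f_{vj}(s)$ finite. For $\theta\ge0$, let $I(\theta)$ be the set of $\ell\in I$ for which some integer $a$ satisfies

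$$\theta\le a\ell\le s,\qquad f_{vj}(s)=a\,g(\ell)+f_{vj}(s-a\ell).\tag{4.3}$$

Thus $\ell\in I(\theta)$ means that some optimal walk begins by spending time at least $\theta$ on closed walks of time $\ell$. These sets shrink as $\theta$ grows, and they do not depend on the random ordering.

**Lemma 4.1**

Suppose that $I(Q)$ is nonempty and that its earliest member belongs to $I(Q+2\Delta)$. Then a label retained at the last exit for $j$ yields $f_{vj}(s)$ at time $s$.

*Proof.* Let $\ell$ be that member, and let $a_0$ satisfy (4.3) with $\theta=Q+2\Delta$. By Lemma 3.2 there is a route $\Gamma$ from $v$ to $j$ of time $s-a_0\ell$ and cost $f_{vj}(s-a_0\ell)$.

For a node $x$ of $\Gamma$, let $p_x$ and $c_x$ be the time and cost of the portion of $\Gamma$ after $x$. Call a label $(p,c,\ell)$ at $x$, with this particular $\ell$, *good* if some integer $a$ satisfies

$$a\ell\ge Q+2\Delta,\qquad p+a\ell+p_x=s,\qquad c+a\,g(\ell)+c_x=f_{vj}(s).\tag{4.4}$$

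The initial candidate $(0,0,\ell)$ is good. Extending a good retained label along the next arc of $\Gamma$ gives a good candidate, whose time is at most $s\le U$. A good label at the end of $\Gamma$ yields $f_{vj}(s)$ at time $s$. So it suffices to prove the following: if a candidate is good, then so is the label retained for its test time.

Let $(p,c,\ell)$ be a good candidate at $x$, with $a$ as in (4.4) and with test time $\sigma$. Let $(p^*,c^*,\ell^*)$ be the label retained for $\sigma$. Write

$$\sigma=p+b\ell=p^*+b^*\ell^* .$$

By (4.2) and (4.4), $b<a$ and $b^*\ell^*\ge Q$.

The path of the retained label, followed by the rest of $\Gamma$, is a route. Take the corresponding walk from $v$ to $j$, and precede it by $a-b$ optimal closed walks of time $\ell$. The resulting walk has time

$$p^*+(a-b)\ell+p_x=s-b^*\ell^* .$$

Therefore

$$\begin{aligned}
f_{vj}(s)&\le b^*g(\ell^*)+f_{vj}(s-b^*\ell^*)\\
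&\le b^*g(\ell^*)+c^*+(a-b)g(\ell)+c_x\\
&\le b\,g(\ell)+c+(a-b)g(\ell)+c_x\;=\;f_{vj}(s).
\end{aligned}$$

The first inequality comes from concatenating walks, the second from the walk just constructed, and the third from rule 1. All three must be equalities.

Equality in the first shows that $\ell^*\in I(Q)$. Equality in the third shows that the two test costs agree, so by rule 2, $\ell^*$ is no later than $\ell$. As $\ell$ is the earliest member of $I(Q)$, we get $\ell^*=\ell$. Rule 3 now gives $p^*\le p$, and hence $b^*\ge b$. The retained label therefore satisfies (4.4) with the integer $a-b+b^*\ge a$. ∎

Put $Z=\lceil\log_2(n\tau)\rceil+1$.

**Lemma 4.2**

Suppose that $I(2Z\Delta)$ is nonempty. Then for at least one of the values $Q=0,2\Delta,\dots,2(Z-1)\Delta$, the hypothesis of Lemma 4.1 holds with probability at least $1/2$.

*Proof.* The chain

$$I(0)\supseteq I(2\Delta)\supseteq\dots\supseteq I(2Z\Delta)$$

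starts with at most $n\tau<2^Z$ members and ends with at least one. So for one of the stated values, $|I(Q+2\Delta)|\ge|I(Q)|/2$. The earliest member of $I(Q)$ is uniformly distributed over $I(Q)$. ∎

## 5. Exact-Time Walk Problem

The sieve handles walks that repeat a cycle at their origin. A general long walk will be cut inside its most time-consuming repetition, which produces two walks of this kind, one of them reversed.

Let $\Lambda$ be the least power of two with $\Lambda\ge8(2K+1)(Z+1)$. For each node $v$, carry out two steps.

*Step 1.* Apply (2.1) to $G$ and to its reverse, and tabulate $f_{vj}(s)$ and $f_{iv}(s)$ for all $i,j$ and all $s\le\Lambda w_v$. This also supplies the values $g(\ell)$.

*Step 2.* For each power of two $U$ with $\Lambda w_v<U<2T$, put $\Delta=U/\Lambda$. This is an integer greater than $w_v$. For each value of $Q$ in Lemma 4.2, run the sieve $\beta$ times with independent orderings. Collect the labels retained at the last exit for $j$ into a *forward list* for $(v,U,j)$. Do the same with $G$ and $H$ reversed, obtaining a *backward list* for each $(v,U,i)$.

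Section 4 applies to the reversed runs as well, because its proofs use only the acyclicity of $H$ and Lemma 3.2.

To evaluate $f_{ij}(t)$ for $1\le t\le T$, let $U$ be the power of two with $t\le U<2t$. Each node $v$ makes an estimate, and the least estimate is reported.

*Case 1: $U\le\Lambda w_v$.* The estimate is $\min_{0\le s\le t}\{f_{iv}(s)+f_{vj}(t-s)\}$.

*Case 2: $U>\Lambda w_v$.* With $\Delta=U/\Lambda$, let

$$S=\{s:\ 0\le s\le t,\ \ (s\bmod\Delta)<w_v\}.$$

For $s\in S$, add the least value yielded at time $s$ by the backward list for $(v,U,i)$ to the least value yielded at time $t-s$ by the forward list for $(v,U,j)$. The estimate is the least of these sums. An empty minimum is $+\infty$.

**Theorem 5.1**

Let the costs be real and the transit times be integers in $[1,\tau]$. The preprocessing takes $\tilde O(mn^2\tau)$ steps and produces $\tilde O(n^2\tau)$ numbers. Each evaluation takes $\tilde O(n\tau)$ steps. With high probability, the reported value is $f_{ij}(t)$ simultaneously for all $i,j$ and all $1\le t\le T$.

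In particular, for any given $t$ the values for all pairs are found in $\tilde O(mn^2\tau)$ steps.

*Proof.* Every finite estimate is the cost of a walk from $i$ to $j$ of time $t$. So no estimate is too small, and we must show that one is exact when $f_{ij}(t)$ is finite.

The fixed expression (3.1) for $(i,j,t)$ has at most $2K+1$ terms, each a path or a power of a cycle. One term has time at least

$$\frac{t}{2K+1}>\frac{U}{2(2K+1)}\ge4(Z+1)\frac U\Lambda .\tag{5.1}$$

Let $v$ cover the path or cycle of this term. If Case 1 applies to $v$, its estimate is exact, because the walk passes through $v$.

Suppose Case 2 applies. By (5.1) the term has time greater than $4(Z+1)\Delta>w_v$. It is therefore not a path, but a power $C^a$. Let $t(C)\le w_v$ be the time of $C$, and put $k=\lfloor w_v/t(C)\rfloor$. Let $D$ be the closed walk that starts at $v$ and goes $k$ times around $C$. Its time $\ell$ satisfies $w_v/2<\ell\le w_v$.

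The optimal walk can be written $W_1D^dW_2$ with $d=\lfloor(a-1)/k\rfloor$. Since $a-dk\le k$,

$$d\ell\ge a\,t(C)-\ell>(4Z+3)\Delta .$$

As a portion of an optimal walk, $D$ has cost $g(\ell)$.

Let $p$ be the time of $W_1$. Let $s$ be the least integer with $s\equiv p\pmod\ell$ and $s\ge2Z\Delta+\Delta\lceil p/\Delta\rceil$. Then

$$2Z\Delta\le s-p<(2Z+2)\Delta,\qquad (s\bmod\Delta)<\ell\le w_v .$$

Thus $s\in S$. At time $s$ the walk is at $v$, with copies of $D$ of total time at least $2Z\Delta$ on either side.

Cut the walk there. Both pieces are optimal. Hence $\ell\in I(2Z\Delta)$, both for the forward problem with target $(j,t-s)$ and for the backward problem with target $(i,s)$. By Lemmas 4.1 and 4.2, the two lists yield $f_{vj}(t-s)$ and $f_{iv}(s)$, except with probability at most $2\cdot2^{-\beta}$. The estimate of $v$ is then exact.

Including the event that some part is not covered, the total error probability is at most

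$$n^2(T+1)\left[(2K+1)e^{-\beta/2}+2^{1-\beta}\right].\tag{5.2}$$

A suitable $\beta=O(\log(nT))$ makes this as small as required.

It remains to count steps. The quantities $K,Z,\Lambda,\beta$ are all $\tilde O(1)$. For a node $v$, Step 1 takes $\tilde O(mw_v)$ steps. Step 2 consists of $\tilde O(1)$ runs, each taking $\tilde O(mnw_v)$ steps because $U/\Delta=\Lambda$. Each list has $\tilde O(w_v)$ labels, so $\tilde O(nw_v)$ numbers are stored for $v$.

In an evaluation, Case 1 takes $\tilde O(w_v)$ steps. In Case 2, the sets $S$ and $t-S$ each consist of at most $\Lambda+1$ intervals of at most $w_v$ integers. A label yields at most two values in each interval, since $\ell>w_v/2$. So Case 2 also takes $\tilde O(w_v)$ steps. Summing over $v$ by (3.2) gives all the stated bounds. ∎

**Remarks:**

(5.3) The walks themselves can be recovered if each label and table entry records its predecessor. This needs more storage, but no more time. Repetitions are reported as binary exponents.

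(5.4) Vassilevska Williams, Xi, Xu and Zwick [12] obtain the same storage and evaluation bounds for unit times, walks of at most $t$ arcs, and graphs without negative cycles. Optimal walks are then paths, and their preprocessing takes only $\tilde O(mn)$ steps. We do not claim that our dependence on $n$ is best possible.

## 6. Refueling Problem

Suppose now that the costs are integers with $|c_e|\le\gamma$. We insert Theorem 5.1 into Lawler's binary search [8].

**Theorem 6.1**

For integer costs, and integer transit times in $[1,\tau]$, a randomized algorithm finds an optimal tour, or reports that no tour exists, in $\tilde O(mn^2\tau)$ steps. It is correct with high probability.

*Proof.* A tour in which two legs start at the same port splits into two tours, one of which has no greater ratio. So we need consider only tours of at most $n$ legs. Their times are at most $nT$. Their ratios lie in $[-\gamma,\gamma]$, and unequal ratios differ by at least $1/(nT)^2$.

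To test a value $\lambda$, replace each cost by $c_e-\lambda t_e$. For each port $j$, add a node $j'$ and arcs $(j,j')$ and $(j',j')$, both of time $1$ and cost $0$. Then $f_{ij'}(T+1)$ is the least modified cost of a walk from $i$ to $j$ of time at most $T$.

Compute these values by Theorem 5.1, and regard them as arc costs in a graph on the ports. That graph has a negative cycle exactly when some tour has ratio less than $\lambda$. The Bellman–Ford algorithm decides this in $O(n^3)$ steps, and in the affirmative case supplies such a tour with at most $n$ legs.

Test $\lambda=\gamma+1$ first, to learn whether a tour exists. Then bisect, beginning with $\lambda_0=-\gamma$ and $\lambda_1=\gamma+1$. Throughout, no tour has ratio below $\lambda_0$, and the tour in hand has ratio below $\lambda_1$. Once $\lambda_1-\lambda_0\le1/(nT)^2$, that tour is optimal.

There are $O(\log(n\gamma T))$ tests. By (5.2), taking $\beta$ of the same order makes all of them correct with high probability. ∎

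**Remark:**

(6.1) It is asserted in [8] that an optimal tour visits a node at most once between successive refuelings. This need not hold. Let node $1$ be the only port. Give the arcs $(1,2),(2,1)$ cost $0$ and the arcs $(2,3),(3,2)$ cost $-1$, all with unit time. An optimal leg circulates between $2$ and $3$ for as long as its fuel permits. This is why our bound on denominators involves $T$.

## 7. Lower Bound for the Refueling Problem

Abboud, Bringmann, Hermelin and Shabtay [1] proved the following under the Strong Exponential Time Hypothesis (SETH). For every $\varepsilon>0$ there is a $\delta>0$ such that subset sum, with $k$ numbers and target $B$, cannot be solved in time $O(B^{1-\varepsilon}2^{\delta k})$. For randomized algorithms we use the randomized form of the hypothesis.

**Theorem 7.1**

Assume SETH. For no $\varepsilon>0$ can the Refueling Problem be solved in time $\tau^{1-\varepsilon}(m\log T)^{O(1)}$, even with one port and with all costs $0$ or $1$.

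*Proof.* Let positive integers $b_1,\dots,b_k\le B$ be given. Take nodes $0,\dots,k$, with $0$ the only port. Join $h-1$ to $h$ by two arcs of cost $0$, with times $1$ and $1+b_h$. Add an arc $(k,0)$ of time $1$ and cost $1$. Put $T=B+k+1$, and note that $\tau\le B+1$.

Each trip around the graph costs $1$, and within a tour it takes time at most $T$. So the optimal ratio is $1/T$ exactly when some trip takes time $T$. This happens exactly when a subset of the $b_h$ sums to $B$. ∎

## 8. Transit Times of Arbitrary Size

The same reduction shows that the Refueling Problem is NP-hard when times are written in binary. Rounding the times to a grid is the usual remedy, but the errors accumulate over the arcs of a leg, and a leg may have exponentially many arcs. The next theorem avoids this accumulation.

**Theorem 8.1**

Let the costs be integers and the transit times positive integers, all in binary, and let $0<\varepsilon\le1$. The following can be done deterministically in time polynomial in the input length and $1/\varepsilon$.

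(a) If some walk from $i$ to $j$ has time at most $T$, find a walk from $i$ to $j$ of time at most $T+\varepsilon\tau$ that costs no more than any such walk.

(b) If a tour exists, find a closed walk that refuels at intervals of at most $T+\varepsilon\tau$ and whose ratio is no greater than that of any tour.

Repetitions in the output are given as binary exponents.

*Proof.* Put $M=\lceil(2K+3)n/\varepsilon\rceil$ and $\eta=n\tau/M$, so that $(2K+3)\eta\le\varepsilon\tau$.

*Reduction to two large exponents.* Take a cheapest walk of time at most $T$, in the form (3.1). Suppose three exponents exceed $4M$. Denote them by the vector $a$, and let their cycles have times $\ell_1,\ell_2\le\ell_3\le n\tau$.

By Dirichlet's approximation theorem there are, for $h=1,2$, integers $1\le x_h\le M$ and $0\le y_h\le M$ with $|x_h\ell_h-y_h\ell_3|\le\eta$. Thus adding either of the vectors

$$z_1=(x_1,0,-y_1),\qquad z_2=(0,x_2,-y_2)$$

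to $a$ changes the time by at most $\eta$.

These vectors are independent. Their real span therefore contains a nonzero vector $d$ that leaves the time unchanged, and we choose its sign so that it does not raise the cost. Some entry of $d$ is negative. Scale $d$ by a positive factor so that the least entry of $a+d$ is $2M$.

Write $d=\alpha_1z_1+\alpha_2z_2$, and round each $\alpha_h$ to an adjacent integer in a direction that does not raise the cost. Rounding moves each entry by less than $2M$. The new exponents are thus positive integers, and one of them is at most $4M$. The time has changed by at most $2\eta$.

After at most $K$ such operations we have a walk $W$ of the form (3.1), of no greater cost and of time at most $T+2K\eta$, in which at most two exponents exceed $4M$.

Delete these two powers from $W$. What remains is a walk from $i$ to $j$ that passes in order through their starting nodes $v_1,v_2$, and has at most $B=(K+1)n+4MKn$ arcs. If there are fewer than two such powers, use empty closed walks at $j$ in place of the missing ones.

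*A program with two integer variables.* Give arc $e$ the *size* $\lfloor t_eB/\eta\rfloor$, which is at most $BM$. Two walks of equal total size, each with at most $B$ arcs, differ in time by at most $\eta$.

Enumerate all nodes $v_1,v_2$ and all integers $0\le k_0,k_1,k_2\le B^2M$. For each choice, build three acyclic networks:

- $D_0$, whose source-to-sink paths represent the walks from $i$ through $v_1$ and $v_2$ to $j$, with at most $B$ arcs and size $k_0$;
- $D_h$ for $h=1,2$, whose source-to-sink paths represent the closed walks at $v_h$, with at most $n$ arcs and size $k_h$.

A node of these networks records a node of $G$, the number of arcs used, the accumulated size and, in $D_0$, how many of $v_1,v_2$ have been passed. The networks therefore have polynomial size.

Now seek flows of values $1,u_1,u_2$ in $D_0,D_1,D_2$, with total time at most $T+2K\eta$ and least total cost. The values $u_1,u_2\in[0,T+\tau]$ must be integers, but the arc flows may be fractional. Lenstra [9] showed that a mixed linear program with a fixed number of integer variables is solvable in polynomial time. For the choice that describes $W$, the optimum is at most the cost of $W$.

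*Rounding the flows.* Decompose each nonzero flow into weighted paths. Minimize the cost over the weights of these paths, keeping the flow value and the total time fixed. This linear program has two equations, so a basic optimum uses at most two paths.

Their weights have an integer sum. Round the weight of the cheaper path up and that of the other down. The cost does not rise. The time rises by at most $\eta$, because the two paths have equal size.

Insert the resulting closed walks, at $v_1$ and $v_2$, into the single walk obtained from $D_0$. The total time is at most $T+(2K+3)\eta\le T+\varepsilon\tau$. Returning the cheapest result over all choices proves (a). The argument applies equally to rational costs.

For (b), run the search of Section 6, using (a) for each pair of ports. If a test finds no negative cycle, then no tour has ratio below $\lambda$. If it finds one, we obtain a closed walk of ratio below $\lambda$, with refueling intervals at most $T+\varepsilon\tau$ and total time at most $n(T+\tau)$.

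Stop when $\lambda_1-\lambda_0\le1/(n(T+\tau))^2$. The ratio in hand then exceeds the optimal ratio by less than this amount. Both ratios have denominators at most $n(T+\tau)$, so the ratio in hand does not exceed the optimum at all. ∎

**Remarks:**

(8.1) A choice $\varepsilon<1/\tau$ gives an exact solution. Hence the dependence on $1/\varepsilon$ cannot be made polylogarithmic unless P = NP.

(8.2) Brinkop, Chen, Chen, Jansen and Zhang [4] give approximation schemes with slightly violated constraints for integer programs having few constraints. Their variables are listed explicitly. Here there are exponentially many cycles, and those available depend on the nodes that the walk visits.
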